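\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gs}{\sigma}
\newcommand{\gt}{\tau}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Optimal quantizers for a nonuniform Cantor distribution]{A short proof of the induction formula for the optimal quantizers of a nonuniform Cantor distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be the self-similar probability measure that gives the weights $\frac14$ and $\frac34$ to the maps $S_1(x)=\frac14x$ and $S_2(x)=\frac12x+\frac12$. A theorem of L.~Roychowdhury says that, for the squared error, an optimal set of $(n+1)$-means for $P$ is obtained from an optimal set of $n$-means by splitting a cell of largest error. We give a short, self-contained proof. By moving only the two leftmost points, we show for all $n\geq2$ at once that an optimal set has a Voronoi boundary in the first gap of the Cantor set. It follows that the optimal sets of $n$-means correspond bijectively to the choices of $n-1$ words of largest weight. This gives the induction formula, its converse, and explicit expressions for the quantization errors of $P$ and the number of its optimal sets.
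\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by finitely many points with as little loss as possible. The engineering history of the problem is surveyed in \cite{GN}, and its mathematical theory is developed in \cite{GL1}. For a compactly supported Borel probability measure $P$ on $\R$ and a nonempty finite set $\ga\subset\R$, put
\[
\rho_\ga(x):=\min_{a\in\ga}|x-a|,\qquad V(P;\ga):=\int\rho_\ga^2\,dP .
\]
The \emph{$n$th quantization error} $V_n$ is the infimum of the \emph{distortion error} $V(P;\ga)$ over all sets of at most $n$ points. The minimizers are the \emph{optimal sets of $n$-means}, and $\CC_n$ denotes their collection. The \emph{Voronoi region} of $a\in\ga$ is $\{x:|x-a|=\rho_\ga(x)\}$.

From now on, $P$ is the unique Borel probability measure (see \cite{H}) with
\[
P=\tfrac14\,P\circ S_1^{-1}+\tfrac34\,P\circ S_2^{-1},\qquad S_1(x)=\tfrac14x,\quad S_2(x)=\tfrac12x+\tfrac12 .
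\]
Its support is a Cantor set contained in $[0,\frac14]\cup[\frac12,1]$.

Graf and Luschgy \cite{GL2} found all optimal sets for the classical Cantor distribution, and Kreitmeier \cite{K} treated a class of homogeneous Cantor distributions containing it. The nonuniform measure $P$ was studied by L.~Roychowdhury \cite{R}, whose main theorem is the induction formula in Theorem~\ref{main} below. The difficulty is to show that an optimal set separates into two parts, one serving each side of the gap $(\frac14,\frac12)$. In \cite{R} this is approached by comparing possible positions of the points with numerical upper bounds for $V_n$. The values $n=2$ and $n=3$ are handled separately, and $n=2$ leads to an infinite family of cases, of which one is computed. The assertion that no optimal point lies in the gap is stated without proof in the version accepted for publication. A longer arXiv version proves it by further case distinctions for $n=4$ and $n\geq7$, and describes $n=5,6$ as similar.

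Our proof of separation, Proposition~\ref{sep}, uses no bound for $V_n$ and treats no value of $n$ separately. If separation fails, then the first Voronoi boundary lies to the left or to the right of the gap. In each of these two cases we lower the error by moving the two leftmost points. The infinite family of cases is replaced by one quadratic inequality, Lemma~\ref{tail}, and points in the gap need not be excluded beforehand.

The steps after separation use known ideas. Rescaling the two parts of an optimal set goes back to \cite{GL2} and is also used in \cite{R}. Optimizing a tree by taking the heaviest words as its internal nodes is the standard argument for the optimality of Tunstall's codes \cite{T}. Within Proposition~\ref{sep}, the choice of the point $b$ in Case~2 was suggested by the Monge property of one-dimensional quantization (see \cite{W,G+}), although we do not use that property.

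Section~\ref{pre} fixes the notation and recalls the elementary facts. Section~\ref{opt} proves separation, describes all optimal sets, and deduces the induction formula. Section~\ref{obs} gives nonrecursive formulas for $V_n$ and $\card(\CC_n)$.

\section{Preliminaries}\label{pre}

Let $\{1,2\}^*$ be the set of finite words in the letters $1,2$, including the empty word $\varepsilon$. For a word $\gs=\gs_1\cdots\gs_k$, let $|\gs|=k$, let $c(\gs)$ be the number of its letters equal to $1$, and put
\[
S_\gs:=S_{\gs_1}\circ\cdots\circ S_{\gs_k},\qquad J_\gs:=S_\gs([0,1]),\qquad a(\gs):=S_\gs(\tfrac23).
\]
Since $\frac23$ lies strictly between $J_{21}=[\frac12,\frac58]$ and $J_{22}=[\frac34,1]$, the smallest of the intervals $J_\gt$ containing $a(\gs)$ is $J_{\gs2}$. Hence $\gs\mapsto a(\gs)$ is injective. With $\lambda$ denoting length, the \emph{weight} of $\gs$ is
\begin{equation}\label{weight}
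w_\gs:=P(J_\gs)\lambda(J_\gs)^2=\Big(\frac1{64}\Big)^{c(\gs)}\Big(\frac3{16}\Big)^{|\gs|-c(\gs)}=\frac{3^{|\gs|-c(\gs)}}{2^{4|\gs|+2c(\gs)}} .
\end{equation}

By self-similarity, the mean $m$ of $P$ satisfies $m=\frac7{16}m+\frac38$, so $m=\frac23$. The variance $V$ satisfies $V=(w_1+w_2)V+\frac14\cdot\frac34(\frac56-\frac16)^2$, so
\begin{equation}\label{var}
(1-w_1-w_2)V=\tfrac1{12},\qquad V=\tfrac{16}{153}.
\end{equation}
Conditioned on $J_\gs$, the measure $P$ becomes $P\circ S_\gs^{-1}$, which has mean $a(\gs)$. Therefore
\begin{equation}\label{cell}
\int_{J_\gs}(x-y)^2\,dP(x)=w_\gs V+P(J_\gs)\big(y-a(\gs)\big)^2\qquad(y\in\R).
\end{equation}

The next lemma is standard (see \cite{GL1}); we include the argument.

\begin{lemma}\label{basic}
For every $n\geq1$, optimal sets of $n$-means exist. Each has exactly $n$ points, and each of its points is the conditional mean of $P$ on its Voronoi region. In particular, the points lie in $[0,1]$, and the largest is at least $\frac23$.
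\end{lemma}

\begin{proof}
Projecting the points onto $[0,1]$ does not increase the error, so a minimizer exists by compactness. Adding a new point of the infinite support of $P$ lowers the error, so $V_n$ is strictly decreasing. Thus an optimal set has $n$ points, and none has a region of measure zero, since such a point could be deleted. A point different from the mean of its region could be replaced by that mean, lowering the error. Finally, the region of the largest point is an interval unbounded to the right, so its mean is at least $m$.
\end{proof}

\section{Optimal sets and the induction formula}\label{opt}

We write $t_+:=\max\{t,0\}$.

\begin{lemma}\label{tail}
For all $t\geq0$, we have $h(t):=\int(t-x)_+\,dP(x)\leq\frac38t^2$.
\end{lemma}

\begin{proof}
We have $h(t)=t-\frac23$ for $t\geq1$, and self-similarity gives $h(t)=\frac1{16}h(4t)$ for $0\leq t\leq\frac12$. By the latter identity, it suffices to consider $t\geq\frac12$. As $h$ is convex, with $h(\frac12)=\frac1{12}$ and $h(1)=\frac13$, we have $h(t)\leq\frac t2-\frac16$ on $[\frac12,1]$. It remains to note that
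\[
\tfrac38t^2-\big(\tfrac t2-\tfrac16\big)=\tfrac1{24}(3t-2)^2,\qquad
\tfrac38t^2-\big(t-\tfrac23\big)=\tfrac1{24}(3t-4)^2.\qedhere
\]
\end{proof}

\begin{prop}\label{sep}
Let $n\geq2$ and $\ga=\{a_1<\cdots<a_n\}\in\CC_n$. Then $\frac12(a_j+a_{j+1})\in[\frac14,\frac12]$ for some $1\leq j<n$.
\end{prop}

\begin{proof}
Suppose not. Then $[\frac14,\frac12]$ lies in the Voronoi region of a single point $z\in\ga$, and either $a_1+a_2<\frac12$ or $a_1+a_2>1$. In each case we reach a contradiction by finding a set $\gb$ of at most $n$ points with $V(P;\gb)<V(P;\ga)$.

\medskip
\emph{Case 1: $a_1+a_2<\frac12$.} Here $a_2<\frac12$ and $\frac23\leq a_n\leq1$. Thus $n\geq3$, and every point of $J_{22}=[\frac34,1]$ is closer to $a_n$ than to $a_1$ or $a_2$. Put
\[
\gb:=\{a(1),a(21),a_3,\dots,a_n\}.
\]
Then $\rho_\gb\leq\rho_\ga$ on $J_{22}$, and by \eqref{cell},
\[
\int_{J_1\cup J_{21}}\rho_\gb^2\,dP\leq(w_1+w_{21})V=\frac{19}{1024}\cdot\frac{16}{153}<\frac1{512}.
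\]
On the other hand, $\rho_\ga$ is $1$-Lipschitz, with $\rho_\ga(\frac14)\geq z-\frac14$ and $\rho_\ga(\frac12)\geq\frac12-z$. Hence
\[
\rho_\ga(x)\geq x+z-\tfrac12\ \text{ on }J_1,\qquad \rho_\ga(x)\geq1-z-x\ \text{ on }J_2 .
\]
The intervals $J_{122},J_{211},J_{212}$ have probabilities $\frac9{64},\frac3{64},\frac9{64}$ and conditional means $\frac{11}{48},\frac{25}{48},\frac{29}{48}$. So the conditional means $A,B,C$ of $\rho_\ga$ on these intervals satisfy
\[
2A+B+C\geq2\big(z-\tfrac{13}{48}\big)+\big(\tfrac{23}{48}-z\big)+\big(\tfrac{19}{48}-z\big)=\tfrac13 .
\]
The inequalities of Jensen and Cauchy--Schwarz now give
\[
\int_{J_1\cup J_{21}}\rho_\ga^2\,dP\geq\frac3{64}\big(3A^2+B^2+3C^2\big)\geq\frac3{64}\cdot\frac{(2A+B+C)^2}{\frac43+1+\frac13}\geq\frac1{512}.
\]
Thus $V(P;\gb)<V(P;\ga)$.

\medskip
\emph{Case 2: $a_1+a_2>1$.} The region of $a_1$ contains $J_1$, so $a_1\geq a(1)=\frac16$ by Lemma~\ref{basic}. Put
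\[
b:=\min\{a_2,\tfrac56\},\qquad\gb:=\{\tfrac16,b,a_3,\dots,a_n\},\qquad u:=a_1-\tfrac16,\qquad v:=a_2-b .
\]
Then $u\geq0$ and $0\leq v\leq\frac16$. Since $a_2\leq\frac56+v$, we also have
\begin{equation}\label{uv}
0<a_1+a_2-1\leq u+v,\qquad 0<a_2-a_1\leq\tfrac23+v-u .
\end{equation}
For every $x$,
\begin{equation}\label{point}
\rho_\ga(x)^2-\rho_\gb(x)^2\geq(x-a_2)^2-(x-b)^2-(a_2-a_1)(a_1+a_2-2x)_+ .
\end{equation}
Indeed, if $x$ is in the region of $a_1$ or $a_2$, the right side equals $\rho_\ga(x)^2-(x-b)^2$, and $b\in\gb$. Otherwise the left side is nonnegative, while the right side is nonpositive because $b\leq a_2<x$.

By self-similarity and Lemma~\ref{tail},
\[
\int_{J_2}(a_1+a_2-2x)_+\,dP(x)=\tfrac34\,h(a_1+a_2-1)\leq\tfrac9{32}(u+v)^2 .
\]
By \eqref{cell}, the integral of $(x-a_2)^2-(x-b)^2$ over $J_2$ is $\frac34v^2$, and the integral of $\rho_\ga^2-\rho_\gb^2$ over $J_1$ is at least $\frac14u^2$. Integrating \eqref{point} over $J_2$ and using \eqref{uv}, we obtain
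\begin{align*}
V(P;\ga)-V(P;\gb)&\geq\tfrac14u^2+\tfrac34v^2-\tfrac9{32}\big(\tfrac23+v-u\big)(u+v)^2\\
&=\tfrac1{16}(3v-u)^2+\tfrac9{32}(u-v)(u+v)^2 .
\end{align*}
This is positive if $u>v$. If $u\leq v$, then $3v-u\geq u+v>0$ and $u-v\geq-\frac16$, so it is at least $(\frac1{16}-\frac3{64})(u+v)^2>0$.
\end{proof}

\begin{note}\label{trees}
A \emph{tree} is a finite, possibly empty, set $T$ of words that contains all prefixes of its members. Its \emph{leaves} are the words outside $T$ whose proper prefixes all lie in $T$. They form a set $L(T)$; in particular, $L(\emptyset)=\{\varepsilon\}$. Put
\[
\ga(T):=\{a(\gs):\gs\in L(T)\},\qquad E(T):=V\sum_{\gs\in L(T)}w_\gs .
\]
The set $\ga(T)$ determines $T$, because $\gs\mapsto a(\gs)$ is injective and $T$ consists of the proper prefixes of its leaves.

Every tree is built from the empty one by adjoining one leaf at a time. Adjoining the leaf $\gt$ replaces it in $L(T)$ by $\gt1$ and $\gt2$, and by \eqref{var} lowers $E(T)$ by $w_\gt/12$. Consequently, $T$ has $\card(T)+1$ leaves, their intervals cover the support of $P$, and by \eqref{cell},
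\begin{equation}\label{tree}
V(P;\ga(T))\leq E(T)=V-\frac1{12}\sum_{\gt\in T}w_\gt .
\end{equation}

Call a finite set $T$ of words \emph{heavy} if $w_\gs\geq w_\gt$ whenever $\gs\in T$ and $\gt\notin T$. Since $w_\gs\to0$ as $|\gs|\to\infty$, there are heavy sets of every size. They are exactly the sets of greatest total weight for their size. Every heavy set is a tree, since a proper prefix of a word has greater weight than the word.
\end{note}

\begin{prop}\label{all}
For every $n\geq1$, the map $T\mapsto\ga(T)$ is a bijection from the heavy sets of $n-1$ words onto $\CC_n$, and $V_n=E(T)$ for each such $T$.
\end{prop}

\begin{proof}
We first show by induction that each $\ga\in\CC_n$ equals $\ga(T)$ for a tree $T$ of $n-1$ words with $E(T)=V_n$. For $n=1$, take $T=\emptyset$. For $n\geq2$, take $j$ from Proposition~\ref{sep}, and put
\[
\gb_1:=S_1^{-1}\{a_1,\dots,a_j\},\qquad\gb_2:=S_2^{-1}\{a_{j+1},\dots,a_n\}.
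\]
For any nonempty finite sets $\gamma_1,\gamma_2$, self-similarity gives
\[
V\big(P;S_1(\gamma_1)\cup S_2(\gamma_2)\big)\leq w_1V(P;\gamma_1)+w_2V(P;\gamma_2).
\]
By the choice of $j$, equality holds for $(\gamma_1,\gamma_2)=(\gb_1,\gb_2)$. Hence $\gb_1\in\CC_j$ and $\gb_2\in\CC_{n-j}$, since improving either would improve $\ga$. Let $T_1,T_2$ be their trees, and let
\[
T:=\{\varepsilon\}\cup\{1\gs:\gs\in T_1\}\cup\{2\gs:\gs\in T_2\}.
\]
This tree has $n-1$ words, $\ga(T)=\ga$, and $E(T)=w_1E(T_1)+w_2E(T_2)=V_n$. The induction is complete.

Now let $T$ be the tree of any optimal set of $n$-means, and let $H$ be any heavy set of $n-1$ words. By \eqref{tree},
\[
V_n\leq V(P;\ga(H))\leq E(H)\leq E(T)=V_n .
\]
Equality holds throughout, so $\ga(H)$ is optimal and $T$ is heavy. Injectivity was observed in Note~\ref{trees}.
\end{proof}

We can now prove the main theorem of \cite{R}.

\begin{theorem}\label{main}
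Let $n\geq1$ and $\ga_n\in\CC_n$. Put $O_n(\ga_n):=\{\gs\in\{1,2\}^*:a(\gs)\in\ga_n\}$, and let $\hat O_n(\ga_n)$ consist of the words in $O_n(\ga_n)$ for which $P(J_\gs)\lambda(J_\gs)^2$ is largest. Then, for every $\gt\in\hat O_n(\ga_n)$,
\[
\ga_{n+1}(\gt):=\big\{a(\gs):\gs\in O_n(\ga_n)\setminus\{\gt\}\big\}\cup\{a(\gt1),a(\gt2)\}
\]
is an optimal set of $(n+1)$-means. Every optimal set of $(n+1)$-means arises in this way from some $\ga_n\in\CC_n$, so that
\[
\card(\CC_{n+1})=\card\Big(\bigcup_{\ga_n\in\CC_n}\{\ga_{n+1}(\gt):\gt\in\hat O_n(\ga_n)\}\Big).
\]
Furthermore,
\[
V_n=\sum_{\gs\in O_n(\ga_n)}P(J_\gs)\lambda(J_\gs)^2\,V=\sum_{\gs\in O_n(\ga_n)}\frac{3^{|\gs|-c(\gs)}}{2^{4|\gs|+2c(\gs)}}\,V .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{all}, $\ga_n=\ga(T)$ for a heavy set $T$ of $n-1$ words. Then $O_n(\ga_n)=L(T)$, and the formula for $V_n$ follows from $V_n=E(T)$ and \eqref{weight}.

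Every word outside $T$ has a leaf as a prefix, so $\hat O_n(\ga_n)$ is precisely the set of words of greatest weight outside $T$. Thus, for $\gt\notin T$, the set $T\cup\{\gt\}$ is heavy if and only if $\gt\in\hat O_n(\ga_n)$. In that case $\ga_{n+1}(\gt)=\ga(T\cup\{\gt\})\in\CC_{n+1}$. Conversely, deleting a word of least weight from a heavy set of $n$ words leaves a heavy set. So, by Proposition~\ref{all}, every member of $\CC_{n+1}$ has this form.
\end{proof}

\section{Some consequences and observations}\label{obs}

The problem of a closed formula for the optimal sets is raised in \cite{R}. Proposition~\ref{all} describes $\CC_n$ without reference to $\CC_{n-1}$; one only has to sort the weights. The numbers $(\frac1{64})^i(\frac3{16})^j$, with integers $i,j\geq0$, are distinct by unique factorization. List them as $t_1>t_2>\cdots$, and let $(i_k,j_k)$ be the pair giving $t_k$. Exactly $m_k:=\binom{i_k+j_k}{i_k}$ words have weight $t_k$. Put $N_k:=1+\sum_{\ell<k}m_\ell$.

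\begin{cor}
If $N_k\leq n\leq N_{k+1}$, then
\[
\card(\CC_n)=\binom{m_k}{n-N_k},\qquad
V_n=\frac{16}{153}-\frac1{12}\Big(\sum_{\ell<k}m_\ell t_\ell+(n-N_k)t_k\Big).
\]
\end{cor}

\begin{proof}
A heavy set of $n-1$ words consists of all words of weight greater than $t_k$ together with any $n-N_k$ words of weight $t_k$. Apply Proposition~\ref{all} and \eqref{tree}.
\end{proof}

For example, the first eight pairs $(i_k,j_k)$ are
\[
(0,0),\ (0,1),\ (0,2),\ (1,0),\ (0,3),\ (1,1),\ (0,4),\ (1,2),
\]
so $N_8=9$ and $m_8=3$. For $n=9,10,11,12$ there are therefore $1,3,3,1$ optimal sets, and each step lowers the error by $t_8/12=3/65536$. These values agree with those listed in \cite[Section~4]{R}.

\begin{remark}
The proof of Proposition~\ref{sep} uses the particular parameters of $P$, and we make no claim for other Cantor distributions. Some restriction is necessary: by \cite[Section~6]{R}, the induction formula fails for the symmetric Cantor distribution with contraction ratio $\frac7{16}$.
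\end{remark}

\end{document}
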